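# The cost of preserving convexity when relaxations of parametric ODEs are integrated numerically

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Scott, Chachuat and Barton proved that the solutions of certain auxiliary ODEs, called C-systems, are convex and concave relaxations of the solutions of a parametric ODE. This article determines how far that theorem extends to numerical solutions, if convexity is to hold exactly and for every C-system. An irreducible Runge–Kutta method has this property if and only if its coefficients are nonnegative. The least number of stages of a nonnegative method of order $q$, explicit or implicit, is $\Theta(q^3\log q)$, against $\lceil q/2\rceil$ without the sign condition. For problems with uniformly analytic solutions, the best worst-case error of a nonnegative method with $s$ stages inside the time horizon is $\exp(-\Theta(\sqrt s))$. Finally, a polynomial ODE is given whose McCormick C-system costs $\Omega(\varepsilon^{-1/2})$ evaluations at accuracy $\varepsilon$ for every deterministic black-box integrator that guarantees convexity. Without the guarantee, $O(\log(1/\varepsilon))$ evaluations suffice.

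**KEY WORDS:** Convex relaxations; Dynamic optimization; Runge–Kutta methods; Positive quadrature; Lower bounds

## 1. INTRODUCTION

This work establishes lower bounds, with matching constructions, on the cost of computing the state relaxations of Scott, Chachuat and Barton [1] without losing their convexity. Those relaxations solve an auxiliary system of ordinary differential equations (ODEs), which is integrated once for each parameter value of interest.

The question arises in global dynamic optimization, where a local minimum or a subgradient inequality yields a rigorous bound only because the relaxation is convex. Theorem 4.1 of [1] gives convexity of the exact auxiliary solution. An optimizer sees a numerical solution, which in [1] comes from an adaptive code, at a cost described as comparable to simulating the original model. Such a solution is known to be convex only up to the integration error.

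Later work has produced tighter auxiliary systems [2, 3] and has analyzed their convergence as the parameter interval shrinks [4]. These results also concern exact solutions. A different approach discretizes the original ODE and then relaxes the discrete equations [5, 6]. It yields convex functions, but does not aim to reproduce the relaxations of [1].

The closest results come from the theory of contractive and strong stability preserving integrators. Kraaijevanger [7] showed that a Runge–Kutta method with a nonnegative matrix and *strictly* positive weights has order at most six, and at most four if it is explicit. Gottlieb et al. [8] recently proved that nonnegative methods of order three cannot be algebraically stable. Németh and Ketcheson [9] obtained explicit multistep methods of every order with nonnegative coefficients, using duality and Markov-type inequalities. When zero weights are allowed, we know of no earlier superlinear lower bound on the number of stages of a nonnegative Runge–Kutta method.

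In this article, preservation of relaxations is shown to be equivalent to nonnegativity for irreducible Runge–Kutta methods (Theorem 4.1). Every order $q$ is attainable, and the least number of stages is $\Theta(q^3\log q)$ (Theorems 4.2 and 5.1). By comparison, Gauss methods need $\lceil q/2\rceil$ stages and explicit extrapolation needs $O(q^2)$ [10]. The optimal growth is attained by a discrete form of the Picard iteration used in the proofs of [1]. The same argument gives the optimal error $\exp(-\Theta(\sqrt s))$ of nonnegative methods on analytic problems (Theorems 4.3 and 5.2). For the nonsmooth systems produced by McCormick's rules, a second-order barrier holds even for adaptive, nonlinear black-box integrators that guarantee convexity (Theorem 6.1).

Two facts from approximation theory are related to these bounds. Positive quadrature of degree $n$ on an equispaced grid needs about $n^2$ points [11], and stable approximation from equispaced samples converges at best root-exponentially [12]. Here the grid is unrestricted. It is forced to be dense because the nodes of an accurate positive quadrature must themselves be reached by accurate positive quadratures.

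Sections 2 and 3 give the background and definitions. The characterization and the lower bounds are proved in §4, and the matching methods are constructed in §5. Section 6 treats the McCormick example.

## 2. PRELIMINARIES

Vectors are written in bold. Inequalities, absolute values and convexity apply to them componentwise. For a polynomial $Q$, $\|Q\|$ is the maximum of $|Q|$ on $[0,1]$. Logarithms are natural, and arithmetic is exact.

**Definition 2.1**
A *convex relaxation* of a function $g$ on a convex set $P$ is a convex function that is at most $g$ on $P$. A *concave relaxation* is a concave function that is at least $g$ on $P$.

The following classical facts will be used.

**Theorem 2.1**

1. (Markov; Hille, Szegő and Tamarkin [13].) There is an absolute constant $K_1\ge1$ such that every polynomial $Q$ of degree at most $n$ satisfies $\|Q'\|\le2n^2\|Q\|$ and $\int_0^1|Q'|\le K_1n^2\int_0^1|Q|$.
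2. (Bruns; [14, Theorem 6.21.2].) The zeros $\cos\theta_1>\dots>\cos\theta_n$ of the Legendre polynomial of degree $n$, with $\theta_k\in(0,\pi)$, satisfy $\frac{(2k-1)\pi}{2n+1}\le\theta_k\le\frac{2k\pi}{2n+1}$.
3. (Bernstein; [15, Theorem 8.2].) Let $g$ be analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\kappa>1$ of a real interval. Then some polynomial of degree at most $n$ is within $2B\kappa^{-n}/(\kappa-1)$ of $g$ on that interval.

## 3. PROBLEM STATEMENT

Let $I=[0,t_f]$ and let $P\subset\mathbb R^{n_p}$ be a compact interval. Consider

$$\dot{\mathbf x}=\mathbf f(t,\mathbf p,\mathbf x),\qquad \mathbf x(0,\mathbf p)=\mathbf x_0(\mathbf p).\tag{1}$$

As in [1], the data are continuous, $\mathbf f$ is locally Lipschitz in $\mathbf x$, and a unique solution exists on $I\times P$.

**Definition 3.1** ([1])
The system

$$\dot{\mathbf c}=\mathbf u(t,\mathbf p,\mathbf c,\mathbf C),\qquad \dot{\mathbf C}=\mathbf o(t,\mathbf p,\mathbf c,\mathbf C),\qquad(\mathbf c,\mathbf C)(0,\mathbf p)=(\mathbf c_0,\mathbf C_0)(\mathbf p)\tag{2}$$

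is a *C-system* of (1) if the following hold.

1. Its data are continuous, and $(\mathbf u,\mathbf o)$ is globally Lipschitz in $(\mathbf c,\mathbf C)$, with constant $L$ in the 1-norm.
2. The functions $\mathbf c_0$ and $\mathbf C_0$ are convex and concave relaxations of $\mathbf x_0$.
3. Whenever $t\in I$ and $\boldsymbol\phi,\boldsymbol\psi$ are continuous convex and concave relaxations of $\mathbf x(t,\cdot)$, the functions $\mathbf u(t,\cdot,\boldsymbol\phi(\cdot),\boldsymbol\psi(\cdot))$ and $\mathbf o(t,\cdot,\boldsymbol\phi(\cdot),\boldsymbol\psi(\cdot))$ are convex and concave relaxations of $\dot{\mathbf x}(t,\cdot)$.

Write $\mathbf w=(\mathbf c,\mathbf C)$ for the solution of (2). By [1, Theorem 4.1], it provides convex and concave relaxations of $\mathbf x(t,\cdot)$ for each $t$.

**Definition 3.2**
An $s$-stage *Runge–Kutta method* is a real array $(a_{ij})$, $0\le i\le s$, $1\le j\le s$, whose *abscissae* $\tau_i=\sum_ja_{ij}$ satisfy $\tau_i\ge0$ and $\tau_0=1$. Row $0$ holds the weights. The method is *nonnegative* if all $a_{ij}\ge0$. It is *explicit* if the stages can be numbered so that $a_{ij}=0$ for $j\le i$.

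Given a step $h>0$ with all $h\tau_i\in I$, and *margins* $\boldsymbol\delta_i\ge\mathbf 0$ independent of $\mathbf p$, the method solves

$$\begin{aligned}\boldsymbol\phi_i&=\mathbf c_0(\mathbf p)+h\sum_ja_{ij}\mathbf u(h\tau_j,\mathbf p,\boldsymbol\phi_j,\boldsymbol\psi_j)-\boldsymbol\delta_i,\\ \boldsymbol\psi_i&=\mathbf C_0(\mathbf p)+h\sum_ja_{ij}\mathbf o(h\tau_j,\mathbf p,\boldsymbol\phi_j,\boldsymbol\psi_j)+\boldsymbol\delta_i,\end{aligned}\qquad0\le i\le s,\tag{3}$$

and returns $(\boldsymbol\phi_0,\boldsymbol\psi_0)$. Put

$$E_i=\sup_{\mathbf p\in P}\|(\boldsymbol\phi_i,\boldsymbol\psi_i)(\mathbf p)-\mathbf w(h\tau_i,\mathbf p)\|_1,$$

and call $E_0$ the *error*. Zero margins give the usual Runge–Kutta step. The method has *order* $q$ if that step has error $O(h^{q+1})$ on every initial value problem with a smooth, Lipschitz right-hand side.

**Remark 3.1**
Several steps of prescribed sizes form a single Runge–Kutta method. So does a consistent linear multistep method on a prescribed grid, with a Runge–Kutta starting procedure. Thus $s$ may count all the stages used over the horizon.

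The margins compensate for truncation error. Define the *defects* of a differentiable function $g$ by

$$e_i[g]=g(0)+h\sum_ja_{ij}\dot g(h\tau_j)-g(h\tau_i).$$

Margins are *valid* if $\boldsymbol\delta_i\ge\sup_{\mathbf p}|e_i[\mathbf x(\cdot,\mathbf p)]|$ for all $i$. Equality gives the *least valid margins*.

**Definition 3.3**
A method is *relaxation preserving* if there is $\eta_0>0$ with the following property. For every C-system, every step with $hL\le\eta_0$ and all valid margins, (3) has a unique solution, and $\boldsymbol\phi_0,\boldsymbol\psi_0$ are convex and concave relaxations of $\mathbf x(h,\cdot)$.

**Definition 3.4**
A *path* of length $d\ge0$ is a sequence $0=i_0,i_1,\dots,i_d$ whose *weight* $W=a_{i_0i_1}\cdots a_{i_{d-1}i_d}$ is nonzero, with $W=1$ when $d=0$. A partition of $\{1,\dots,s\}$ is *compatible* if, for any blocks $B,B'$, the sum $\sum_{l\in B'}a_{il}$ is the same for all $i\in B$. A method is *irreducible* if every stage ends some path and only the partition into singletons is compatible.

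This is the standard notion of irreducibility [10, Vol. II, §IV.12]. Any method can be made irreducible by deleting the stages that no path reaches and merging the blocks of compatible partitions. Valid margins for the reduced method extend to valid margins for the original one, and the outputs agree for small $hL$. The same holds for zero margins. Reduction therefore preserves both the order and the property in Definition 3.3.

## 4. THEORETICAL DEVELOPMENT

The first theorem identifies the methods to which the result of [1] extends. Its sufficiency part follows the Picard argument of [1]. Using irreducibility to separate the stage values is an idea of Hundsdorfer and Spijker [16].

**Theorem 4.1**
Every nonnegative method is relaxation preserving. The restriction $hL\max_i\tau_i<1$ suffices, and no restriction on $hL$ is needed if the method is explicit. Conversely, every irreducible relaxation preserving method is nonnegative.

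*Proof*
For a nonnegative method, iterate the right-hand side of (3), starting from constant lower and upper bounds for $\mathbf x$. The iteration is a contraction, uniformly in $\mathbf p$, if $hL\max_i\tau_i<1$. It terminates if the method is explicit.

Suppose that the current $\boldsymbol\phi_j,\boldsymbol\psi_j$ are continuous relaxations of $\mathbf x(h\tau_j,\cdot)$. By Definition 3.1, the next $\boldsymbol\phi_i$ is continuous, convex and at most

$$\mathbf x(h\tau_i,\mathbf p)+e_i[\mathbf x(\cdot,\mathbf p)]-\boldsymbol\delta_i\le\mathbf x(h\tau_i,\mathbf p).$$

The argument for $\boldsymbol\psi_i$ is symmetric, and these properties pass to the limit.

For the converse, let $P=[-1,1]$, $h=1$ and $t_f=\max_i\tau_i$. Call a system

$$\dot z_k=G_k(p,z_1,\dots,z_{k-1}),\qquad z_k(0)=0,$$

a *cascade* if each $G_k$ is continuous and jointly convex, is nondecreasing and Lipschitz in $\mathbf z$, and satisfies $G_k(p,\mathbf 0)\le0$. Then $\mathbf u=\mathbf G(p,\mathbf c)$, $\mathbf o=\mathbf 0$, with zero initial values, is a C-system of $\dot{\mathbf x}=\mathbf 0$, $\mathbf x_0=\mathbf 0$. Zero margins are valid for it.

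Replacing $z_k$ by $\theta^kz_k$, with $\theta>0$ small, gives a cascade with Lipschitz constant $O(\theta)$ and multiplies the computed $z_k$ by $\theta^k$. Hence a relaxation preserving method has convex output on every cascade.

*Step 1: separating the stages.* Among cascades independent of $p$, choose one with the largest number of distinct stage vectors $\mathbf Z_1,\dots,\mathbf Z_s$. Choose a linear functional $\zeta$ with positive coefficients that separates the distinct ones, and put $\zeta_j=\zeta(\mathbf Z_j)$.

One may append a state with right-hand side $-1$, or with right-hand side $\max(\zeta(\mathbf z),\alpha)-\max(0,\alpha)$ for any real $\alpha$. By maximality, $\zeta_i=\zeta_j$ therefore implies

$$\sum_l(a_{il}-a_{jl})\chi(\zeta_l)=0$$

for $\chi=1$ and for every $\chi=\max(\cdot,\alpha)$. These functions span all functions on a finite subset of $\mathbb R$. The partition of the stages by the value of $\zeta_j$ is thus compatible, so the $\zeta_j$ are distinct.

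*Step 2: isolating a path.* Let $T_j(\xi)=e^{\zeta_j}(1+\xi-\zeta_j)$. These tangents to the exponential are increasing, and $T_j(\zeta_j)>T_l(\zeta_j)$ for $l\ne j$.

Fix a path $i_0,\dots,i_d$ with $d\ge1$ and weight $W$, and let $y_d$ denote the function $p^2$. For $r=d,\dots,1$, append a state $y_{r-1}$ with

$$\dot y_{r-1}=\max_{1\le j\le s}\big\{M_rT_j(\zeta(\mathbf z))+\mathbb 1_{\{j=i_r\}}\,y_r\big\}-M_r'.$$

The stage values of $y_r$ are bounded on $P$. We may thus take $M_r$ so large that, at each stage $j$ and for all $p$, the $j$th term attains the maximum. A large $M_r'$ then makes the enlarged system a cascade.

The value of $y_{r-1}$ at index $i$ is now a constant plus $a_{ii_r}$ times the value of $y_r$ at stage $i_r$. The output value of $y_0$ is therefore a constant plus $Wp^2$, and convexity forces $W>0$. Since every stage ends a path, each nonzero $a_{ij}$ is a ratio of two path weights, and is positive. $\square$

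### 4.1. Convergence properties

Both lower bounds for nonnegative methods use one family of test problems. Let

$$\sigma(\xi)=\log\frac{1+e^\xi}2,\qquad\rho(\xi)=\sigma(\xi)+\sigma(-\xi)=2\log\cosh(\xi/2).$$

The function $\sigma$ is convex, increasing and 1-Lipschitz, with $\sigma(0)=0$. Both $\rho(\xi)$ and $-\sigma(-|\xi|)$ are at least $\frac15\min(\xi^2,1)$.

**Definition 4.1**
For a polynomial $g$ with $g(0)=0$, the *test problem* $\mathcal T(g)$ consists of the ODE

$$\dot x_1=\dot g(t),\qquad\dot x_2=\tfrac12x_2+\rho(x_1-g(t)),\qquad\mathbf x_0(p)=(p,0),\qquad p\in[-1,1],$$

and the auxiliary system with $\mathbf c_0=\mathbf C_0=\mathbf x_0$, $u_1=o_1=\dot g$ and

$$u_2=\tfrac12c_2+\sigma(c_1-g)+\sigma(g-C_1),\qquad o_2=\tfrac12C_2+1.$$

The properties of $\sigma$ and the bound $\rho(p)\le1$ show that this is a C-system with $L=1$. Its solutions are

$$c_1=C_1=x_1=p+g(t),\qquad c_2=x_2=2(e^{t/2}-1)\rho(p),\qquad C_2=2(e^{t/2}-1).$$

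The next lemma shows that the defect of a stage cannot be cancelled, however far that stage is from the output. It extends to long paths the classical sum-of-squares argument relating positive weights to stage order (see [7]).

**Lemma 4.1**
Apply a nonnegative method to $\mathcal T(g)$, with $h\max_i\tau_i<2$ and with zero or valid margins. If a path of length $d$ and weight $W$ ends at $i$, then

$$E_0\ge\tfrac15(h/2)^d\,W\min(e_i[g]^2,1).$$

*Proof*
Take $p=0$ and write $e_j=e_j[g]$. The first components of (3) give

$$\phi_{j,1}-g(h\tau_j)=e_j-\delta_{j,1},\qquad g(h\tau_j)-\psi_{j,1}=-e_j-\delta_{j,1}.$$

Thus $E_0\ge|e_0|$, which settles the case $d=0$. The second components satisfy

$$\phi_{l,2}=h\sum_ja_{lj}\big(\tfrac12\phi_{j,2}+r_j\big)-\delta_{l,2},\qquad r_j=\sigma(e_j-\delta_{j,1})+\sigma(-e_j-\delta_{j,1}).$$

For zero margins, $r_j=\rho(e_j)\ge0$. For valid margins, both arguments of $\sigma$ are nonpositive and one is at most $-|e_j|$, so $r_j\le\sigma(-|e_j|)\le0$.

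The Neumann series of this linear system converges because $h\max_i\tau_i<2$. In either case, all its terms have the same sign. The given path contributes $2(h/2)^dWr_i$ to $\phi_{0,2}$. The exact value is $c_2(h,0)=0$, and the bound follows. $\square$

It remains to find a short path to a stage with a defect.

**Definition 4.2**
An index $i$ with $\tau_i>0$ is *$n$-accurate* if every polynomial $Q$ of degree less than $2n$ satisfies

$$\Big|\frac1{\tau_i}\sum_ja_{ij}Q(\tau_j/\tau_i)-\int_0^1Q\Big|\le n^{-10}\|Q\|.\tag{4}$$

Put $\mu_{ik}=k\sum_ja_{ij}\tau_j^{k-1}-\tau_i^k$. Then $e_i[t^k]=h^k\mu_{ik}$. For $Q(\xi)=\xi^{k-1}$, the difference in (4) equals $\mu_{ik}/(k\tau_i^k)$.

Below, $K\ge1$ is the absolute constant of Lemma A.1.

**Lemma 4.2**
Consider a nonnegative $s$-stage method and an integer $n\ge3$, and let $\lambda=K(s+1)/n^2$. Some index $i$ with $e^{-\lambda}\le\tau_i\le1$ is not $n$-accurate and ends a path with

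$$d\le\frac{K\lambda}{\log n}+3K\log n,\qquad W\ge\Big(\frac{e^{-\lambda}}{n^{10}s}\Big)^d.$$

*Proof*
The idea is to steer a path toward a gap among the abscissae. Consider the $s+1$ intervals $((m-1)K/n^2,\,mK/n^2]$, $1\le m\le s+1$. Since $\tau_0=1$, one of them contains none of the numbers $-\log\tau_i$, $0\le i\le s$. Let $\lambda_*\le\lambda$ be its right endpoint.

We build a path along which $\ell_r=\lambda_*+\log\tau_{i_r}$ is nonnegative and decreasing, starting from $i_0=0$ and $\ell_0=\lambda_*$. By the choice of $\lambda_*$, the inequality $\ell_r\ge0$ implies $\ell_r\ge K/n^2$.

If $i_r$ is not $n$-accurate, stop. Otherwise, apply (4) to the polynomial of Lemma A.1 with $\ell=\ell_r$. This gives

$$\sum_ja_{i_rj}Q(\tau_j/\tau_{i_r})\ge\tau_{i_r}n^{-10}\ge e^{-\lambda}n^{-10}.$$

Let $i_{r+1}$ index a largest term. The value of $Q$ in that term is positive. By Lemma A.1, its argument lies in $(0,1)$, so the value is at most one. Hence

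$$a_{i_ri_{r+1}}\ge\frac{e^{-\lambda}}{n^{10}s},\qquad0\le\ell_{r+1}\le\ell_r-\frac{\min(\ell_r,\log n)}K.$$

At most $K\lambda/\log n$ steps start with $\ell_r\ge\log n$. Every later step multiplies $\ell_r$ by at most $e^{-1/K}$. As $\ell_r\ge n^{-2}$ throughout, there are at most $K\log(n^2\log n)\le3K\log n$ later steps. The construction therefore stops within the stated length. $\square$

The main lower bound now follows.

**Theorem 4.2**
There is an absolute constant $\gamma>0$ such that every nonnegative Runge–Kutta method of order $q\ge2$, explicit or implicit, has at least $\gamma q^3\log q$ stages. The same holds for every relaxation preserving method of order $q$.

*Proof*
By reduction and Theorem 4.1, it suffices to treat nonnegative methods. Let $q\ge24$ and $n=\lfloor q/8\rfloor$, and take the path given by Lemma 4.2. Its endpoint $i$ is not $n$-accurate, so $\mu_{ik}\ne0$ for some $1\le k\le2n$.

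By Lemma 4.1, the error on $\mathcal T(t^k)$ at $p=0$ with zero margins is at least a positive multiple of $h^{d+2k}$ as $h\to0$. Order $q$ thus requires $d+2k>q$, whence $d>q/2$. The bound on $d$ gives

$$\frac q2<\frac{K^2(s+1)}{n^2\log n}+3K\log n.$$

This proves the claim for large $q$. Decreasing $\gamma$ covers the remaining orders. $\square$

The next bound makes no assumption on the order. By Remark 3.1, it also covers schemes that take many small steps. In all the problems $\mathcal T((t/2)^k)$, the functions $\mathbf x(\cdot,p)$ and $\mathbf w(\cdot,p)$ are entire, and are bounded on $|t|\le2$ by one absolute constant.

**Theorem 4.3**
There is an absolute constant $\Gamma$ with the following property. For every nonnegative $s$-stage method with abscissae in $[0,1]$, there is $k\ge1$ such that the error on $\mathcal T((t/2)^k)$, with $h=1$ and zero or valid margins, is at least $\exp(-\Gamma\sqrt s)$.

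*Proof*
Apply Lemma 4.2 with $n=\lceil3\sqrt{K(s+1)}\rceil$. Then $\lambda\le1$, $s\le n^2$ and $d\le4K\log n$, so

$$2^{-d}W\ge(2en^{12})^{-4K\log n}=\exp(-O(\log^2n)).$$

At the endpoint $i$, some $Q$ with $\|Q\|=1$ violates (4). The coefficients of $Q$ in the Chebyshev basis of $[0,1]$ are at most $2$ in modulus. The monomial coefficients of the basis polynomial of degree $m$ have absolute sum at most $6^m$. Those of $Q$ therefore have absolute sum at most $6^{2n}$.

Consequently, $|\mu_{ik}|/(k\tau_i^k)\ge n^{-10}6^{-2n}$ for some $1\le k\le2n$. Since $\tau_i\ge1/e$,

$$|e_i[(t/2)^k]|\ge n^{-10}(12e)^{-2n}.$$

Lemma 4.1 now gives $E_0\ge\exp(-O(n))$, and $n=O(\sqrt s)$. $\square$

## 5. COMPUTING STATE RELAXATIONS

This section constructs explicit nonnegative methods that attain both bounds. With valid margins, their outputs are rigorous relaxations for every C-system, by Theorem 4.1. Smoothness is needed only for the error estimates. These rest on the inequality

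$$E_i\le\Delta_i+hL\sum_ja_{ij}E_j,\qquad\Delta_i=\sup_{\mathbf p}\|e_i[\mathbf w(\cdot,\mathbf p)]\|_1+2\|\boldsymbol\delta_i\|_1,\tag{5}$$

which follows by subtracting the definition of $e_i[\mathbf w(\cdot,\mathbf p)]$ from (3).

### 5.1. Positive quadrature

The following lemma is of a known type (compare [9, 11]), and is proved in the form needed here.

**Lemma 5.1**
Suppose that a nonempty finite set $S\subset[0,1]$ cuts $[0,1]$ into intervals of length at most $\eta$, where $2K_1n^2\eta\le1$. Then some quadrature rule with nodes in $S$ and nonnegative weights integrates all polynomials of degree at most $n$ exactly over $[0,1]$.

*Proof*
By Farkas' lemma, it suffices to show that $\int_0^1Q\ge0$ whenever such a polynomial $Q$ is nonnegative on $S$. Each of the intervals $J$ has an endpoint in $S$, so the negative part $Q^-$ is at most $\int_J|Q'|$ on $J$. By Theorem 2.1,

$$\int_0^1Q^-\le\eta\int_0^1|Q'|\le\frac12\int_0^1|Q|.$$

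The identity $Q=|Q|-2Q^-$ completes the proof. $\square$

### 5.2. Construction of optimal methods

**Theorem 5.1**
For every $q\ge2$ there is an explicit nonnegative method of order $q$, with abscissae in $[0,1]$ and $O(q^3\log q)$ stages. If $\mathbf x(\cdot,\mathbf p)$ and $\mathbf w(\cdot,\mathbf p)$ are bounded in $C^{q+1}(I)$ uniformly in $\mathbf p$, its error with the least valid margins is also $O(h^{q+1})$.

*Proof*
Let $\eta=1/(2K_1q^2)$ and $M=\lceil\eta^{-1}\log\eta^{-1}\rceil$. The points $(1-\eta)^l$, $1\le l\le M$, cut $[0,1]$ into intervals of length at most $\eta$. Lemma 5.1 provides weights $\beta_l\ge0$ at these points that are exact to degree $q$.

Put $s=(q-1)M+1=O(q^3\log q)$, and define

$$\begin{aligned}a_{i,i+l}&=(1-\eta)^i\beta_l&&\text{for }0\le i\le(q-2)M,\ 1\le l\le M,\\a_{is}&=(1-\eta)^i&&\text{for }(q-2)M<i<s.\end{aligned}$$

All other coefficients are zero. Then $\tau_s=0$, and $\tau_i=(1-\eta)^i$ for $i<s$.

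Rows of the first kind are scaled copies of the quadrature rule, and rows of the second kind are Euler steps. With zero or least valid margins, Taylor's theorem gives $\Delta_i=O(h^{q+1})$ for the first kind and $\Delta_i=O(h^2)$ for the second. Also $E_s=0$. Downward induction in (5) yields

$$E_i=O\big(h^{q+1-\lceil i/M\rceil}\big),\qquad0\le i<s.$$

In particular, $E_0=O(h^{q+1})$. With zero margins, the argument applies to any smooth Lipschitz ODE, so the method has order $q$. $\square$

**Theorem 5.2**
For every $s\ge1$ there is an explicit nonnegative $s$-stage method, with abscissae in $[0,1]$, that has the following property. Let $h=1$. Suppose that all components of $\mathbf x(\cdot,\mathbf p)$ and $\mathbf w(\cdot,\mathbf p)$, $\mathbf p\in P$, are analytic and bounded by $B$ within complex distance $R$ of $[0,1]$. Then, with zero or least valid margins,

$$E_0\le\Gamma'\exp(-\gamma'\sqrt s),$$

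where $\gamma',\Gamma'>0$ depend only on $L$, $R$ and $B$.

*Proof*
Let $\vartheta(y)=e^{1-s/y}$, with $\vartheta(0)=0$, and set $\tau_i=\vartheta(s-i)$. Row $s$ is zero.

Fix $i<s$ and put $m=s-i$. The derivative $\vartheta'(y)=sy^{-2}\vartheta(y)$ increases on $(0,s/2]$, and is at most $4s\tau_i/m^2$ on $[m/2,m]$. Hence the nodes $\tau_j$, $j>i$, cut $[0,\tau_i]$ into intervals of length at most $4s\tau_i/m^2$. By Lemma 5.1, row $i$ can be chosen as a nonnegative quadrature for $[0,\tau_i]$ on these nodes that is exact to degree

$$n_i=\big\lfloor m/\sqrt{8K_1s}\big\rfloor.$$

Let $g$ be analytic and bounded by $B$ within distance $R$ of $[0,1]$. The Bernstein ellipse of $[0,\tau_i]$ with parameter $\kappa_i=1+R/\tau_i$ lies within distance $R/2$ of $[0,1]$, where $|\dot g|\le2B/R$. The weights are nonnegative and sum to $\tau_i\le1$. Thus $|e_i[g]|$ is at most twice the error of best approximation of $\dot g$ on $[0,\tau_i]$ in degree $n_i$. Theorem 2.1 gives

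$$|e_i[g]|\le\frac{8B}R\Big(1+\frac1R\Big)\kappa_i^{-(n_i+1)}.$$

There is $\gamma_R>0$ with $\log(1+R/\tau)\ge\gamma_R(1-\log\tau)$ on $(0,1]$, so $\log\kappa_i\ge\gamma_Rs/m$. Therefore

$$\kappa_i^{-(n_i+1)}\le\exp\big(-\gamma_R\sqrt{s/(8K_1)}\big)$$

for every $i<s$. It follows that $\Delta=\max_i\Delta_i$ satisfies a bound of the required form.

The same estimate applies to $g=e^{2Lt}$. For $s\ge s_0(L)$ it gives $e_i[g]\le1$, that is,

$$L\sum_ja_{ij}e^{2L\tau_j}\le\tfrac12e^{2L\tau_i}.$$

Downward induction in (5) then gives $E_i\le2\Delta e^{2L\tau_i}$. For $s<s_0(L)$, (5) gives $E_0\le(1+L)^s\Delta$, which is absorbed into $\Gamma'$. Here the state dimension is regarded as fixed; it enters $\Gamma'$ only as a linear factor, through the 1-norm. $\square$

## 6. SAMPLE PROBLEM

McCormick's rules produce right-hand sides with kinks, which one would normally handle by step size control or event location. The following example shows that these devices cannot improve on second-order accuracy while guaranteeing convexity.

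**Example 6.1**
On $I=[0,1]$ and $P=[-1,1]^4$, consider

$$\dot x=f(t,\mathbf p)=p_1v+p_2v,\qquad v=(1-t)p_3+tp_4,\qquad x(0)=0.$$

The factor $v$ is affine in $\mathbf p$, with bounds $[-1,1]$. For this factorization, the construction of [1, §5] gives $c_0=C_0=0$ and

$$u=|p_1+v|+|p_2+v|-2,\qquad o=2-|p_1-v|-|p_2-v|.\tag{6}$$

A *black-box integrator* is a deterministic procedure that receives the initial value of (2), evaluates $(u,o)$ at finitely many times in $I$ and states, and returns an estimate $\hat c(\mathbf p)$ of $c(1,\mathbf p)$. The parameter stays fixed during a run, and the procedure receives no other information about it or about the system. Its evaluation points and its output may depend in any way on the values already seen. It *guarantees convexity* if $\hat c$ is convex for every C-system on $[0,1]$ with $n_x=1$ and a right-hand side independent of the states.

**Theorem 6.1**
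If a black-box integrator guarantees convexity and makes $s$ evaluations on (6) at $\mathbf p=\mathbf 0$, then

$$\sup_{\mathbf p\in P}|\hat c(\mathbf p)-c(1,\mathbf p)|\ge\frac1{8(s+1)^2}.$$

Uniform accuracy $\varepsilon$ on (6) is attainable with $O(\varepsilon^{-1/2})$ evaluations with the guarantee, and with $O(\log(1/\varepsilon))$ evaluations without it.

*Proof*
At $\mathbf p=\mathbf 0$, we have $(u,o)=(-2,2)$. Some interval $(\alpha,\beta)\subset[0,1]$ of length at least $1/(s+1)$ contains no evaluation time of that run. Put

$$m=\tfrac12(\alpha+\beta),\qquad\mathbf p'=(m,m,0,-1),\qquad\mathbf p''=\tfrac12(\alpha,\beta,0,-1),$$

and let $H(t)=\frac12(|t-\alpha|+|t-\beta|)-|t-m|$. This function vanishes outside $(\alpha,\beta)$, satisfies $0\le H\le\frac12$, and has integral $(\beta-\alpha)^2/4$.

For $\theta\in[0,1]$, define

$$\tilde u=\theta u(t,\mathbf p')+(1-\theta)(2H(t)-2),\qquad\tilde o=\theta o(t,\mathbf p')+2(1-\theta).$$

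These functions are affine in $\theta$ and enclose $\theta f(t,\mathbf p')$. With zero initial values, they form a C-system of $\dot x=\theta f(t,\mathbf p')$.

At $\theta=1$ this system coincides with (6) at $\mathbf p'$, and at $\theta=\frac12$ it coincides with (6) at $\mathbf p''$. At $\theta=0$, the integrator sees the same values as on (6) at $\mathbf 0$. Convexity in $\theta$ therefore gives

$$\hat c(\mathbf p'')\le\tfrac12\hat c(\mathbf p')+\tfrac12\hat c(\mathbf 0).$$

Integrating (6), however, gives

$$c(1,\mathbf p'')=\tfrac12c(1,\mathbf p')+\tfrac12c(1,\mathbf 0)+\tfrac14(\beta-\alpha)^2.$$

One of the three errors is thus at least $(\beta-\alpha)^2/8$.

For the upper bounds, note that $u(\cdot,\mathbf p)$ is convex and piecewise affine, with at most two kinks and with slopes bounded by $4$. The composite trapezoidal rule guarantees convexity and has error $O(s^{-2})$.

Alternatively, bisect recursively, stopping on an interval when the midpoint value of $u$ equals the mean of its endpoint values. By convexity in $t$, this happens exactly when $u$ is affine there. At most two intervals are refined at each level. After $r$ levels and $O(r)$ evaluations, the trapezoidal rule on the resulting grid has error $O(4^{-r})$. $\square$

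The original ODE in this example is integrated exactly by a single evaluation at $t=\frac12$.

## 7. CONCLUSION

Among irreducible Runge–Kutta methods, the relaxation theorem of [1] extends exactly to the nonnegative ones. Within that class, order $q$ costs $\Theta(q^3\log q)$ stages, and accuracy $\varepsilon$ on uniformly analytic problems costs $\Theta(\log^2(1/\varepsilon))$ stages inside the horizon in the worst case. Implicit methods improve neither rate. On a McCormick C-system, a black-box guarantee of convexity can raise the cost from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/2})$ evaluations.

These bounds concern exact convexity, guaranteed over a class of C-systems, and accuracy relative to the solution of (2). They do not restrict methods that tolerate small violations of convexity, exploit the formulas of a particular system, or compute different relaxations as in [5, 6]. The constants have not been optimized. It remains open whether Theorem 4.3 extends to nonlinear integrators.

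## A. SUPPORTING MATERIAL

The polynomial below is of the kind used in the classical separation theorems for Gauss nodes [14, Ch. III]. Lemma 4.2 needs a quantitative version on a logarithmic scale.

**Lemma A.1**
There is an absolute constant $K\ge1$ with the following property. For every integer $n\ge3$ and every $\ell\ge K/n^2$, there is a polynomial $Q$ of degree less than $2n$ such that $\|Q\|\le1$, $\int_0^1Q\ge2n^{-10}$ and, for real $\xi$,

$$Q(\xi)>0\quad\Longrightarrow\quad\xi>0\ \text{ and }\ \frac{\min(\ell,\log n)}K\le-\log\xi\le\ell.$$

*Proof*
The Gauss nodes of $[0,1]$ are $\xi_k=\cos^2(\theta_k/2)$, with $\theta_k$ as in Theorem 2.1. Put $\nu_k=-\log\xi_k$, which increases with $k$. Write $\asymp$ for equality up to absolute positive factors.

On $(0,\pi)$,

$$-2\log\cos(\theta/2)\asymp\theta^2\log\frac{2\pi}{\pi-\theta},$$

because the ratio is continuous and positive, with finite positive limits at both ends. Theorem 2.1 gives $\theta_k\asymp k/n$ and $\pi-\theta_k=\theta_{n+1-k}\asymp(n+1-k)/n$. The quantities $\log\frac{2\pi}{\pi-\theta_k}$ and $\log\frac{2n}{n+1-k}$ therefore differ by a bounded amount, and both are at least $\log2$. Hence

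$$\nu_k\asymp\frac{k^2}{n^2}\log\frac{2n}{n+1-k}.$$

For a suitable absolute $K\ge1$, it follows that

$$\nu_3\le\frac K{n^2},\qquad\nu_{n-2}\ge\frac{\log n}K,\qquad\nu_{k+2}\le K\nu_{k-1}\quad(2\le k\le n-2).$$

Choose the largest $k\in\{2,\dots,n-1\}$ with $\nu_{k+1}\le\ell$. If $k=n-1$, then $\nu_{k-1}\ge(\log n)/K$. Otherwise, $\nu_{k-1}\ge\nu_{k+2}/K>\ell/K$. It thus suffices to make $Q$ positive only within $(\xi_{k+1},\xi_{k-1})$.

Let $\Lambda$ be the polynomial of degree $n-1$ that equals one at $\xi_k$ and zero at the other nodes. Define

$$Q_0(\xi)=\Lambda(\xi)^2\,\frac{(\xi_{k-1}-\xi_k)(\xi_k-\xi_{k+1})}{(\xi_{k-1}-\xi)(\xi-\xi_{k+1})}.$$

This is a polynomial of degree $2n-4$, and it is nonpositive outside $(\xi_{k+1},\xi_{k-1})$. It agrees with $\Lambda^2$ at every node. Gauss quadrature gives $\int_0^1Q_0=\int_0^1\Lambda^2=\omega$, where $\omega\le1$ is the Gauss weight at $\xi_k$.

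The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has maximum modulus $\sqrt{2j+1}$. Expanding $\Lambda$ in these polynomials and applying the Cauchy–Schwarz inequality gives $1\le\|\Lambda\|^2\le n^2\omega$. Thus $\omega\ge n^{-2}$ and $\|\Lambda\|\le n$.

Suppose that a polynomial of degree at most $n$ vanishes at $\xi_*\in[0,1]$. By the mean value theorem and Markov's inequality, division by $\xi-\xi_*$ multiplies its norm by at most $2n^2$. Applying this twice to one factor $\Lambda$ gives $\|Q_0\|\le4n^6$.

The polynomial $Q=Q_0/(4n^6)$ therefore satisfies $\|Q\|\le1$ and $\int_0^1Q\ge1/(4n^8)\ge2n^{-10}$. $\square$
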